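# THE PRICE OF CONVEXITY IN THE RECOVERY OF BLURRED EDGES BY REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic piecewise constant image or signal, known up to a translation along one axis, and observed through a blur of order $a\in[0,3/2)$ in white noise of level $\sigma$. We determine the smallest $L^r$ error achievable by least-squares with a convex regularization term. This term may depend on everything except the data and the position. For an injective motion blur, the best mean absolute error is of order $\sigma^{2/3}$, whereas nonconvex regularization reaches $\sigma$. For signals, the "0-1" potential reaches $\sigma$ knowing only a bound on the amplitude. For the mean square error, convexity costs a power of $\sigma$ exactly when $1/2<a<1$. For $a>1/2$ the cause is a sharp trade-off: every convex regularization either blurs the edges or lowers their contrast. The lower bounds also hold for posterior means under finite-dimensional log-concave priors. Upper and lower bounds agree up to constants when $a>1/2$, except at one value of $a$ for each $r$, and up to logarithms otherwise.

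**Key words.** image restoration, edge restoration, deblurring, convex regularization, nonconvex regularization, lower bounds, log-concave priors

**AMS subject classifications.** 49N45, 62C20, 62G05, 90C25, 94A08, 94A12

## 1. Introduction

Let $x$ be an image or a signal on $\Omega=(\mathbb R/\mathbb Z)^d$, and let $x_t$ be its translate by $t\in\mathbb T=\mathbb R/\mathbb Z$ along the first axis, called horizontal. The problem is to restore $x_t$ from

$$y=Ax_t+\sigma Z,\tag{1.1}$$

where $A$ is a blur and $Z$ is Gaussian white noise. A regularized least-squares estimate $\hat x$ minimizes

$$\mathcal F_y(f)=\|Af\|^2-2\langle y,Af\rangle+\Phi(f).\tag{1.2}$$

This is $\|Af-y\|^2+\Phi(f)$ without its constant term. The function $\Phi:L^2(\Omega)\to(-\infty,+\infty]$ includes the regularization parameter and any constraints.

Nikolova [12] proved that suitable nonconvex potentials recover the edges of a characteristic function of large enough contrast. She argued that convex regularization behaves in an essentially different way. Her evidence was the continuity of its minimizer in the data, and an experiment in which convex potentials blur, multiply, or attenuate edges. This leaves open whether these defects are due to the potentials tested or to convexity itself. A better designed, or learned, convex $\Phi$ might remove them.

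Known lower bounds do not settle the question. Total variation loses contrast [15] and can be polynomially suboptimal in denoising [7]. Combinations of standard norms are suboptimal for simultaneously structured signals [13]. Limitations of total variation priors and of Gaussian priors are proved in [10] and [1]. These results concern particular families. Bellec [2] gives general lower bounds on the prediction error of convex estimators. The barriers of [4, 16] hold for broad classes of convex penalties, with random designs in proportional asymptotics. The best convex regularizer for noiseless recovery is studied in [17]. On the positive side, total variation can recover the edge structure under smooth measurements [6], and nonconvex least-squares locates the jumps of a blurred signal at the parametric rate [3]. We know of no published polynomial separation, for the restoration of edges, that holds against every convex $\Phi$.

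To obtain one, we give the regularizer every advantage: it may depend on $x$, $A$, and $\sigma$. Write $f_t$ for the horizontal translate of any $f$, and put

$$D_wf=f_w-f,\qquad L_wf=2f-f_w-f_{-w},\qquad u=Ax,\qquad z=A^*Ax.$$

For $n\in\mathbb Z$, let $S(n)$ be the sum of the squared moduli of the Fourier coefficients of $u$ with horizontal frequency $n$. We fix

$$a\in[0,3/2),\qquad \theta=a+1/2,$$

and make the following assumptions.

**H1.** *The function $x$ takes finitely many values, each on a set of finite perimeter, and $x_t\ne x$ for $t\neq0$.*

**H2.** *The operator $A$ is an injective convolution with a finite measure. If $K$ is the kernel of $A^*A$, the total variation norm of the measure $D_w^3K$ is $O(w^{2a})$.*

**H3.** *We have $\sum_{|n|\ge N}S(n)\asymp N^{-2\theta}$ for $N\ge1$.*

Assumptions H2 and H3 say that $A$ smooths the edges by exactly $a$ derivatives.

**LEMMA 1.1.** *Under* H1, *assumptions* H2 *and* H3 *hold for $A=(I-\Delta)^{-a/2}$. They hold with $a=1$ for the motion blur $Af=\tau^{-1}\int_0^\tau f_t\,dt$, where $\tau>0$ is irrational.*

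Irrationality makes the motion blur injective on the torus.

A *convex estimator* is a measurable function $\hat x$ of $y$ of one of two kinds:

- almost surely, a minimizer of (1.2) with finite cost, for some fixed convex $\Phi$;
- the posterior mean under a log-concave prior on a finite-dimensional subspace of $L^2$, of any dimension.

For $1\le r<\infty$, the risk of an estimator is

$$R_r(\hat x)=\int_{\mathbb T}\mathbb E\,\|\hat x(u_t+\sigma Z)-x_t\|_r^r\,dt .$$

Let $R_r^{\rm all}$ and $R_r^{\rm cvx}$ be its infima over all estimators and over convex estimators.

**TABLE 1.1.** *Exponents of the two risks. A larger exponent means a smaller error.*

| Range of $\theta=a+\frac12$ | Convex exponent $\kappa$ | Unrestricted exponent $\kappa_0$ |
|---|---|---|
| $\theta\le \frac1r$ | $r$ | $1/\theta$ |
| $\frac1r\le\theta\le1$ | $1/\theta$ | $1/\theta$ |
| $1<\theta\le1+\frac1{2r}$ | $1/\theta$ | $1$ |
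| $1+\frac1{2r}\le\theta\le1+\frac1r$ | $1/(2+\frac1r-\theta)$ | $1$ |
| $\theta\ge1+\frac1r$ | $1$ | $1$ |

**THEOREM 1.2.** *Assume* H1–H3, *fix $r\in[1,\infty)$, and let $\sigma\to0$.*

(i) *If $\theta>1$, then*
$$R_r^{\rm all}\asymp\sigma\qquad\text{and}\qquad R_r^{\rm cvx}\asymp\sigma^\kappa,$$
*except that for $\theta=1+\frac1{2r}$ the lower bound on $R_r^{\rm cvx}$ is divided by $\log^r(1/\sigma)$.*

(ii) *For the motion blur of Lemma* 1.1, $R_1^{\rm cvx}\asymp\sigma^{2/3}$, *with no logarithm.*

(iii) *If $\theta\le1$, then $R_r^{\rm all}$ and $R_r^{\rm cvx}$ are of order $\sigma^{\kappa_0}$ and $\sigma^\kappa$, up to powers of $\log(1/\sigma)$.*

*All the upper bounds hold uniformly in $t$ and are achieved by minimizers of* (1.2).

**Outline of the paper.** Section 2 treats the case of two possible positions, where the answer is exact. Section 3 proves the trade-off between blur and contrast and deduces the lower bounds. Section 4 constructs convex regularizers that attain them. Section 5 gives the nonconvex upper bounds, including two for which $x$ is unknown. Section 6 interprets the results. The lemmas and propositions are proved in the appendix.

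**Notation.** We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. For $t\in\mathbb T$, $|t|$ is the distance to $0$. The operator $L_w=D_w^*D_w$ has multiplier $\lambda_w(n)=4\sin^2(\pi nw)$. The *indicator* of a set is $0$ on it and $+\infty$ elsewhere. Constants in $\lesssim$ and $\asymp$ may depend on $x$, $A$, and fixed parameters such as $r$, but never on $\sigma$, $w$, or the estimator.

The noise is given by its coordinates in a fixed orthonormal basis, and $\langle Z,g\rangle$ is the sum of the corresponding series. We minimize (1.2) over the linear space of those $f$ for which the series $\langle Z,Af\rangle$ converges. This space does not change when $y$ is shifted by an element of $L^2$. In our constructions the series converge uniformly, by the Itô–Nisio theorem, because the Gaussian processes involved have continuous paths. See [8] for the standard Gaussian tools used below.

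## 2. Illustration using two positions

Suppose that $t$ is $0$ or $w$, with equal probabilities. In this section $A$ is any bounded convolution with $\delta=\|u_w-u\|>0$. Fix $b\in[0,1)$, and call a restoration *faithful* if $\hat x=hx_t$ with $h\ge1-b$. Thus the edges are exact, and at most a fraction $b$ of the contrast is lost. Let $\mathsf N$ be the standard normal distribution function.

The indicator of $\{x,x_w\}$, which is nonconvex, returns $x_t$ itself with probability $\mathsf N(\delta/2\sigma)$. For every convex $\Phi$, on the other hand,

$$\mathbb P(\hat x\text{ is faithful})\le\mathsf N(b\delta/2\sigma).\tag{2.1}$$

To see this, put $v=(u_w-u)/\delta$ and $\eta=\langle y,v\rangle$. Since $\|u_w\|=\|u\|$, the variable $\eta$ has mean $\mp\delta/2$. The component of $y$ orthogonal to $v$ is independent of $(t,\eta)$, and we fix it. The standard inequality

$$\|A(\hat x(y)-\hat x(y'))\|^2\le\langle y-y',A(\hat x(y)-\hat x(y'))\rangle$$

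shows that $\eta\mapsto\langle A\hat x,v\rangle$ is nondecreasing and 1-Lipschitz. Faithfulness requires its value to be at most $-(1-b)\delta/2$ when $t=0$, and at least $(1-b)\delta/2$ when $t=w$. The corresponding values of $\eta$ therefore lie in two half-lines at distance $(1-b)\delta$. Hence the conditional probability of faithfulness is at most

$$\sup_{\alpha}\tfrac12\big(\mathsf N(\alpha)+\mathsf N(b\delta/\sigma-\alpha)\big)=\mathsf N(b\delta/2\sigma).$$

Equality holds in (2.1) for the indicator of the segment joining $(1-b)x$ to $(1-b)x_w$. So a convex regularizer pays for exact edges with contrast. With $b=0$ it succeeds at most half of the time, however small the noise. When $t$ varies continuously, the price depends on how the curve $t\mapsto u_t$ bends, and three positions are needed to detect it.

## 3. Either blur or loss of contrast

From now on H1–H3 hold. We first collect the estimates that they provide.

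**LEMMA 3.1.** *For $t\in\mathbb T$ and small $w>0$, the following hold.*

(i) $\|x_t-x\|_r^r\asymp|t|$.

(ii) *There is $K_0>1$ such that $\sum_{N\le|n|\le K_0N}S(n)\gtrsim N^{-2\theta}$ for $N\ge1$.*

(iii) *If $\theta>1$, then $t\mapsto u_t$ has a derivative $\dot u_t$ in $L^2$, and*
$$\|u_t-u\|\asymp|t|,\qquad\|\dot u_t-\dot u\|\lesssim|t|^{\theta-1}.$$
*If $\theta\le1$, then $|t|^\theta\lesssim\|u_t-u\|\lesssim|t|^\theta\sqrt{\log(1/|t|)}$.*

(iv) *The quantities $\|L_wu\|^2$, $\|L_w^2u\|^2$, and $\langle L_w^2u,L_wu\rangle$ are all $\asymp w^{2\theta}$.*

(v) *For $1\le q\le\infty$ and $p=2\theta-1+1/q$,*
$$\|L_w^2z\|_q\lesssim w^p,\qquad\|L_wz\|_q\lesssim w^{\min(p,2)}.$$
*If $p=2$, the second bound has an extra factor $\log(1/w)$. For the motion blur, $\|L_wz\|_\infty\lesssim w^2$.*

The lower bounds use only the following property of convex estimators. For minimizers it is the convexity of the Moreau envelope [11]. The analogy between posterior means and minimizers comes from [9].

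**LEMMA 3.2.** *Let $\hat x$ be a convex estimator. For almost every $Z$ there is a convex function $V:L^2\to\mathbb R$ such that*
$$\nabla V(m)=m-A\hat x(m+\sigma Z)$$
*at every $m$ for which the minimizer or posterior mean $\hat x(m+\sigma Z)$ is defined.*

Put $e_t=\hat x(u_t+\sigma Z)-x_t$. We measure two defects of the estimator:

$$W_\varepsilon=\int_{\mathbb T}\mathbb E\,\big\|(|e_t|-\varepsilon)_+\big\|_1\,dt,\qquad
\Lambda_w=-\frac1{\|D_wu\|^2}\int_{\mathbb T}\mathbb E\,\langle D_wAe_t,D_wu_t\rangle\,dt .$$

The first ignores errors smaller than $\varepsilon$. It is of order $w$ when the edges are blurred or displaced over a width $w$. The second is the relative loss of contrast, measured on differences of step $w$ of the reblurred estimate. It equals $b$ when $\hat x=(1-b)x_t$ plus a constant.

**THEOREM 3.3.** *Let $\theta>1$. There are $\varepsilon,c>0$, depending only on $x$ and $A$, such that for every $\sigma\in(0,1]$, every convex estimator, and every $w>0$ with $w^\theta\le c\sigma$,*

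$$\text{either}\qquad W_\varepsilon\ge cw\qquad\text{or}\qquad\Lambda_{2w}\ge c\,\sigma w^{\theta-2}.\tag{3.1}$$

*Remark 1.* For the motion blur, (3.1) says that edges of width at most a small multiple of $w$ cost a fraction $\gtrsim\sigma/\sqrt w$ of the contrast. The idea is that the midpoint of $u_{t-w}$ and $u_{t+w}$ lies within the noise level of $u_t$. An estimator with sharp edges must therefore restore this midpoint as $x_t$. This is compatible with the convexity of $V$ only if contrast is lost.

*Proof.* We may assume $W_\varepsilon<\infty$. Fix $t$ and put

$$m_\pm=u_{t\pm w},\qquad m_0=\frac{m_++m_-}2=u_t-\frac12L_wu_t,\qquad v=\frac{L_w^2u_t}{\|L_w^2u_t\|}.$$

If $c$ is small, Lemma 3.1(iv) and (v) give

$$\|L_wu_t\|\le2\sigma,\quad\langle v,L_wu_t\rangle\gtrsim w^\theta,\quad\|A^*v\|_1\lesssim w^\theta,\quad\|A^*v\|_\infty\lesssim w^{\theta-1}.\tag{3.2}$$

Since $V$ is convex, the locally Lipschitz function

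$$Q_t(s)=V(m_++s\sigma v)+V(m_-+s\sigma v)-2V(m_0+s\sigma v)$$

is nonnegative on $\mathbb R$. We estimate the mean of $Q_t(0)$ from both sides.

*Lower estimate.* Define

$$e^\pm(s)=\hat x(m_\pm+s\sigma v+\sigma Z)-x_{t\pm w},\qquad e^0(s)=\hat x(m_0+s\sigma v+\sigma Z)-x_t.$$

By the Cameron–Martin and Fubini theorems, these are almost surely defined for almost every $s$. Lemma 3.2 gives

$$Q_t'(s)=\sigma\langle v,L_wu_t\rangle-\sigma\big\langle A^*v,\;e^+(s)+e^-(s)-2e^0(s)\big\rangle.$$

Since $Q_t(-1)\ge0$, integration yields

$$Q_t(0)\ge\sigma\langle v,L_wu_t\rangle-\sigma\int_{-1}^0\big|\big\langle A^*v,\;e^+(s)+e^-(s)-2e^0(s)\big\rangle\big|\,ds.\tag{3.3}$$

Let $\Pi$ be the orthogonal projection onto the span of $v$ and $L_wu_t$. The event $\mathcal E=\{\|\Pi Z\|\le2\}$ has probability at least $1/2$. If $h$ lies in this span and $\|h\|\le2$, then for measurable $g\ge0$,

$$\mathbb E\big[1_{\mathcal E}\,g(Z+h)\big]
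=\mathbb E\big[1_{\{\|\Pi(Z-h)\|\le2\}}\,e^{\langle Z-h,h\rangle+\|h\|^2/2}\,g(Z)\big]\le e^6\,\mathbb E\,g(Z).\tag{3.4}$$

Now $e^\pm(s)$ is $e_{t\pm w}$ with $Z$ shifted by $sv$, and $e^0(s)$ is $e_t$ with $Z$ shifted by $sv-L_wu_t/2\sigma$. By (3.2), inequality (3.4) applies to these shifts for $s\in[-1,0]$. Also by (3.2), every $f\in L^1$ satisfies

$$|\langle A^*v,f\rangle|\lesssim w^\theta\big(\varepsilon+w^{-1}\|(|f|-\varepsilon)_+\|_1\big).$$

We use (3.3) on $\mathcal E$ and $Q_t(0)\ge0$ on its complement. Taking expectations and integrating in $t$ gives

$$\int_{\mathbb T}\mathbb E\,Q_t(0)\,dt\ge\sigma w^\theta\big(c_1-C_1(\varepsilon+W_\varepsilon/w)\big),\tag{3.5}$$

where $c_1,C_1>0$ depend only on $x$ and $A$.

*Upper estimate.* Convexity gives $V(m_\pm)-V(m_0)\le\langle\nabla V(m_\pm),m_\pm-m_0\rangle$, and $\nabla V(m_\pm)=-Ae_{t\pm w}$. Hence

$$Q_t(0)\le-\tfrac12\langle e_{t+w}-e_{t-w},\,z_{t+w}-z_{t-w}\rangle.$$

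The right side is integrable, since $z$ is bounded and $W_\varepsilon<\infty$. Changing the variable $t$ in each term, we find

$$\int_{\mathbb T}\mathbb E\,Q_t(0)\,dt\le-\frac12\int_{\mathbb T}\mathbb E\,\langle e_t,L_{2w}z_t\rangle\,dt=\frac12\Lambda_{2w}\|D_{2w}u\|^2.\tag{3.6}$$

Choose $\varepsilon$ and $c$ so that $C_1(\varepsilon+c)\le c_1/2$. If $W_\varepsilon<cw$, then (3.5), (3.6), and $\|D_{2w}u\|\asymp w$ give $\Lambda_{2w}\gtrsim\sigma w^{\theta-2}$. Decreasing $c$ completes the proof. ∎

**THEOREM 3.4.** *The lower bounds of Theorem* 1.2 *hold.*

*Proof.* Put $\ell=\log(1/\sigma)$.

*Arbitrary estimators.* If $\|u_w-u\|\le\sigma$, the laws of the data at $t$ and at $t+w$ are at total variation distance less than $1/2$. The risks at these two positions then sum to at least a constant times $\|x_w-x\|_r^r\asymp w$. By Lemma 3.1(iii), we may take $w\asymp\sigma$ if $\theta>1$, and $w=(\sigma/\ell)^{1/\theta}$ if $\theta\le1$. This bounds $R_r^{\rm all}$ from below, and also $R_r^{\rm cvx}$ whenever $\kappa=\kappa_0$.

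*Convex estimators, $1<\theta<1+1/r$.* Take $w=c'\sigma^\kappa$ with $c'$ small. Since $\kappa\theta\ge1$, Theorem 3.3 applies. We have $(|f|-\varepsilon)_+\le\varepsilon^{1-r}|f|^r$, so the first alternative in (3.1) gives $R_r\gtrsim w$.

Under the second alternative, the equality in (3.6) and Hölder's inequality give

$$\sigma w^\theta\lesssim R_r^{1/r}\,\|L_{2w}z\|_q,\qquad\frac1q=1-\frac1r.$$

Here Lemma 3.1(v) applies with $p=2\theta-1/r$.

- If $\theta<1+\frac1{2r}$, then $\sigma\asymp w^\theta$ and $R_r^{1/r}\gtrsim\sigma w^{1/r-\theta}\asymp w^{1/r}$.
- If $\theta>1+\frac1{2r}$, then $\sigma\asymp w^{2+1/r-\theta}$ and $R_r^{1/r}\gtrsim\sigma w^{\theta-2}\asymp w^{1/r}$.
- If $\theta=1+\frac1{2r}$, we get $R_r^{1/r}\gtrsim w^{1/r}/\ell$. The factor $\ell$ is absent for the motion blur with $r=1$.

*Convex estimators, $\theta<1/r$.* Put $\delta=\|u_{1/2}-u\|$, $v=(u_{t+1/2}-u_t)/\delta$, and $\zeta=\langle Z,v\rangle$. Let $y=u_t+\sigma Z$ and

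$$y'=u_{t+1/2}+\sigma(Z-2\zeta v)=y+(\delta-2\sigma\zeta)v.$$

Then $y'$ has the law of the data at $t+1/2$. If $1\le\zeta\le2$ and $4\sigma<\delta$, the monotonicity of $\nabla V$ gives $\langle A\hat x(y')-A\hat x(y),v\rangle\le\delta-2\sigma$. Equivalently,

$$\big\langle(\hat x(y')-x_{t+1/2})-(\hat x(y)-x_t),\,A^*v\big\rangle\le-2\sigma.$$

Since $\|A^*v\|_\infty\lesssim1$, we obtain $R_r\ge R_1^r\gtrsim\sigma^r$. ∎

## 4. Selection of the best convex regularization

For a probability measure $\mu$ on $\mathbb T$, put $x_\mu=\int x_t\,d\mu(t)$ and $u_\mu=Ax_\mu$. Let $B$ be a convolution whose multiplier $B(n)\in[0,1/2]$ is even and depends only on the horizontal frequency. Put $M=I-B$, and let $\Phi_B$ be the indicator of the convex set $\{Mx_\mu\}$. The operator $B$ prescribes where contrast is given up.

By compactness and the injectivity of $A$, there is a unique minimizer $\hat x=Mx_\mu$. Its risk does not depend on the position, so we take $y=u+\sigma Z$. Define

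$$\Psi(t)=2\langle BMu,\,u-u_t\rangle=\sum_nB(n)\big(1-B(n)\big)\lambda_t(n)S(n)\ge0.$$

For any $t_1$, expand the inequality $\mathcal F_y(Mx_\mu)\le\mathcal F_y(Mx_{t_1})$, using $y-Mu_{t_1}=(y-u_{t_1})+Bu_{t_1}$. This gives

$$\|M(u_\mu-u_{t_1})\|^2+\int\Psi(t-t_1)\,d\mu(t)\le2\big\langle y-u_{t_1},\,M(u_\mu-u_{t_1})\big\rangle.\tag{4.1}$$

Thus attenuation acts as a penalty on the spread of $\mu$. When $B$ is a multiple of $I$, the criterion for $\mu$ is that of $Q$-aggregation [5].

**LEMMA 4.1.** *For small $\sigma$, the following hold uniformly in $B$.*

(i) *Let $\gamma>\theta>1$ and $\sigma\le w\le1/2$. If $\Psi(t)\gtrsim\sigma w^\theta(|t|/w)^\gamma$ for $|t|\ge w$, then $\mathbb E\int|t|^\gamma d\mu\lesssim w^\gamma$.*

(ii) *Let $\theta\le1$ and $\sigma^2\le w\le1/2$. With probability at least $1-\sigma^2$,*
$$|\langle Z,M(u_t-u)\rangle|\lesssim\log(1/\sigma)\,(w^\theta+|t|^\theta)\qquad\forall t\in\mathbb T.$$

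We use two kinds of attenuation. The first is uniform, $B=bI$. The second acts mainly near the edges:

$$B_{w,\vartheta}=\frac{1-2^{-\vartheta}}8\sum_{j\ge0}2^{-j\vartheta}L_{2^jw},\qquad\vartheta>0.\tag{4.2}$$

Its multiplier lies in $[0,1/2]$, and its norm on every $L^r$ is at most $1/2$.

**LEMMA 4.2.** *For $B=B_{w,\vartheta}$ and small $w$, we have $\Psi(t)\gtrsim w^\vartheta|t|^{2\theta-\vartheta}$ whenever $|t|\ge w$.*

**THEOREM 4.3.** *The upper bounds on $R_r^{\rm cvx}$ in Theorem* 1.2 *are achieved by regularizers $\Phi_B$.*

*Proof.* Since $\hat x-x=M(x_\mu-x)-Bx$, Lemma 3.1(i) gives, for both kinds of attenuation,

$$\|\hat x-x\|_r\lesssim\int|t|^{1/r}d\mu+\|Bx\|_r.\tag{4.3}$$

The same lemma gives

$$\|B_{w,\vartheta}x\|_r\lesssim\sum_{j\ge0}2^{-j\vartheta}\min(1,2^jw)^{1/r}.\tag{4.4}$$

*Case $1<\theta\le1+\frac1{2r}$.* Take $B=B_{w,\vartheta}$ with $w=\sigma^{1/\theta}$ and $\vartheta=(1+\theta)/2$. By Lemma 4.2, Lemma 4.1(i) applies with $\gamma=2\theta-\vartheta>\theta$. In particular, $\mathbb E\int|t|\,d\mu\lesssim w$. Since $\vartheta>1/r$, the sum in (4.4) is $\lesssim w^{1/r}$. Then (4.3) and Jensen's inequality give $R_r\lesssim w$.

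*Case $\theta>1+\frac1{2r}$.* For $w\in[\sigma,1/2]$, take $B=bI$ with $b=\sigma w^{\theta-2}$. We have $b\le\sigma^{\theta-1}\le1/2$ for small $\sigma$, and

$$\Psi(t)=b(1-b)\|u_t-u\|^2\asymp\sigma w^\theta(|t|/w)^2.$$

Lemma 4.1(i) with $\gamma=2$, together with (4.3), yields

$$R_r\lesssim w+(\sigma w^{\theta-2})^r.\tag{4.5}$$

For $w=\sigma^\kappa$, the second term is at most the first.

*Case $\theta\le1$.* Put $\ell=\log(1/\sigma)$ and take $B=B_{w,\theta}$ with $w^\theta=C_2\sigma\ell$. On the event of Lemma 4.1(ii), inequality (4.1) with $t_1=0$ and Lemma 4.2 give

$$C_2\int_{|t|\ge w}|t|^\theta d\mu\lesssim w^\theta+\int|t|^\theta d\mu.$$

The implied constant does not depend on $C_2$. For large $C_2$ we therefore have $\int|t|^\theta d\mu\lesssim w^\theta$. By (4.3) and (4.4),

$$\|\hat x-x\|_r\lesssim\ell\,w^{\min(\theta,1/r)}.$$

Outside this event the error is bounded, and it contributes $O(\sigma^2)$ to the risk. Since $\kappa=\min(r,1/\theta)\le2$, the result follows. ∎

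*Remark 2 (the trade-off is sharp).* Let $\theta>1$ and $\sigma\le w\le\sigma^{1/\theta}$, with $\sigma$ small. Take $B=bI$ with $b=\sigma w^{\theta-2}$. As above, $\mathbb E\int|t|^2d\mu\lesssim w^2$, so $W_\varepsilon\lesssim w$. For $w\le w'\le1/2$, Lemma 3.1(iii) gives

$$\Lambda_{w'}=b+(1-b)\,\mathbb E\int\frac{\|D_{w'}(u_t-u)\|^2}{2\|D_{w'}u\|^2}\,d\mu\lesssim b+w^{2\theta-2}\le2\sigma w^{\theta-2}.$$

Thus (3.1) is attained, up to constants, throughout this range of widths.

*Remark 3 (smoother blurs).* The proof of (4.5) works for every $\theta\in(1,2)$ and uses only H1, injectivity, and the upper bound in H3. It applies to a Gaussian blur with $\theta$ arbitrarily close to $2$. For that blur, $R_r^{\rm cvx}\lesssim\sigma$ if $r>1$, and $R_1^{\rm cvx}\le\sigma^{1-o(1)}$.

## 5. Recovery using nonconvex regularization

The following result completes the proof of Theorem 1.2.

**THEOREM 5.1.** *The indicator of $\{x_t:t\in\mathbb T\}$ achieves the upper bounds on $R_r^{\rm all}$ in Theorem* 1.2.

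*Proof.* Take $y=u+\sigma Z$ and write $\hat x=x_T$. Then

$$\|u_T-u\|^2\le2\sigma\langle Z,u_T-u\rangle.$$

If $\theta>1$, the right side is at most $2\sigma|T|\xi$, where

$$\xi=|\langle Z,\dot u\rangle|+\int_{-1/2}^{1/2}|\langle Z,\dot u_s-\dot u\rangle|\,\frac{ds}{|s|}.$$

By Lemma 3.1(iii), $\mathbb E\,\xi<\infty$ and $|T|\lesssim\sigma\xi$.

If $\theta\le1$, apply Lemma 4.1(ii) with $B=0$ and $w^\theta=\sigma\log(1/\sigma)$. Together with Lemma 3.1(iii), it gives $|T|\lesssim w$ with probability at least $1-\sigma^2$. In both cases Lemma 3.1(i) concludes. ∎

The advantage persists when only the convex regularizer is told what $x$ is. We first consider signals and the "0-1" potential of [12]. The next statement is a white noise counterpart of the rate found in [3].

**PROPOSITION 5.2** ("0-1" potential). *Let $d=1$, $a>1/2$, and $H\ge\|x\|_\infty$. For a step function $f$ with $\|f\|_\infty\le H$, let $\Phi(f)$ be $\sqrt\sigma$ times its number of jumps. Set $\Phi=+\infty$ elsewhere. Then global minimizers of* (1.2) *satisfy $R_r\lesssim\sigma$.*

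For images, it suffices to know that the edges are smooth. Given an integer $\alpha>d\ge2$ and $H>0$, let $\mathcal S$ be the set of characteristic functions of the sets $\{\phi>0\}$, where $\|\phi\|_{C^\alpha}\le H$ and $|\phi|+|\nabla\phi|\ge1/H$.

**PROPOSITION 5.3** (smooth edges). *Let $A=(I-\Delta)^{-a/2}$. There is a nonconvex $\Phi$, depending only on $\sigma$, $\alpha$, $H$, and $d$, such that $R_r\lesssim\sigma^{(\alpha-d)/(\alpha+a)}$ for each $x\in\mathcal S$.*

If $\frac12<a<\frac12+\frac1r$ and $\alpha$ is large, this exponent exceeds $\kappa$. For $d=2$ and $a=r=1$, it does so for $\alpha\ge9$.

## 6. Conclusion: What convexity costs

The distinction drawn in [12] is real and quantitative. Under a motion blur, no convex term improves on the mean absolute error $\sigma^{2/3}$. This includes higher-order, nonlocal, and learned terms. For signals, simply counting the jumps gives $\sigma$.

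The price is not monotone in the blur. Among the orders $a>1/2$, it is largest at $a=1$ for the absolute error and at $a=3/4$ for the square error. Beyond these values, a stronger blur improves the best convex rate, because the curve $t\mapsto Ax_t$ becomes smoother. For $a<1/2$ the gap in Table 1.1 has a simpler source: a convex estimator cannot fully exploit known grey levels.

Continuity in the data does not account for the gap when $a>1/2$. Suppose that $u$ has a nonzero Fourier coefficient of horizontal frequency $1$. Read $T$ from the phase of that coefficient in $y$, and return $x_T$, damped continuously to zero when the coefficient is small. This estimator is continuous and has risk $O(\sigma)$. The obstruction we use is that the residual of a convex estimator is the gradient of a convex function.

Our lower bounds concern the least-squares data term with a regularizer fixed before the data are seen. They do not cover other data terms, data-driven choices of $\Phi$, or post-processing of the minimizer.

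## 7. Appendix

**Proof of Lemma 3.1.**

(i) Put $g(t)=\|x_t-x\|_1$. Since $x$ takes finitely many values, $\|x_t-x\|_r^r\asymp g(t)$. Bounded variation gives $g(t)\lesssim|t|$. The function $g$ is continuous, subadditive, and positive away from $0$. With $k=\lfloor1/(2|t|)\rfloor$ we have $|kt|\ge1/4$, so $g(t)\ge g(kt)/k\gtrsim|t|$.

(ii) Subtract the upper bound of H3 at $K_0N$ from the lower bound at $N$, with $K_0$ large.

(iii) and (iv) By Parseval's identity, the quantities to be estimated are $\sum\lambda_t^jS$ for $1\le j\le4$, and $\sum n^2\lambda_tS$. The upper bounds follow by summing over dyadic blocks, using H3, $\lambda_t(n)\lesssim\min(1,n^2t^2)$, and $\theta<2$.

For small $t$, we have $\lambda_t\gtrsim1$ on the band $1/(2K_0|t|)\le|n|\le1/(2|t|)$. So (ii) gives $\sum\lambda_t^jS\gtrsim|t|^{2\theta}$. If $\theta>1$, then $0<\sum n^2S<\infty$, so $\dot u$ exists and is nonzero, and $\|u_t-u\|\asymp|t|$ for small $t$. Away from $0$, the continuous function $\|u_t-u\|$ is positive, by H1 and injectivity.

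(v) Up to a translation, $L_w^2z=(D_w^3K)*(D_wx)$. By H2 and (i), $\|L_w^2z\|_q\lesssim\min(1,w)^p$ for all $w>0$. The identity $4L_w=L_w^2+L_{2w}$ gives

$$L_wz=\sum_{j\ge0}4^{-j-1}L^2_{2^jw}z,$$

and summation yields the second bound. For the motion blur, $\partial_1^2K$ is a finite measure. Hence $D_w^2K$ has total variation norm $O(w^2)$, and $\|L_wz\|_\infty\lesssim w^2$. ∎

**Proof of Lemma 1.1.** Let $f$ satisfy H1, and let $T_f(N)$ be its energy at horizontal frequencies $|n|\ge N$. We claim that $T_f(N)\asymp1/N$.

By Lemma 3.1(i), which uses only H1, $\|f_t-f\|^2\asymp|t|$. The mean of $\lambda_t(n)$ over $t\in[0,1/N]$ is at least $1$ when $|n|\ge N$. Hence $T_f(N)\lesssim1/N$, and the same upper bound holds along every axis. For $t=\epsilon/N$ it follows that

$$\epsilon/N\lesssim\|f_t-f\|^2\lesssim\epsilon^2/N+T_f(N).$$

Taking $\epsilon$ small proves the claim. Consequently, for a large constant $C$, the function $f$ has energy $\gtrsim1/N$ at the frequencies with $|n_1|\ge N$ and $\max_i|n_i|\le CN$.

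For $A=(I-\Delta)^{-a/2}$, these facts with $f=x$ give H3. Assumption H2 is clear if $a=0$. If $a>0$, then

$$K=\frac1{\Gamma(a)}\int_0^\infty e^{-s}s^{a-1}p_s\,ds,$$

where $p_s$ is the heat kernel, and the kernel of $A$ has the same form with $a/2$ in place of $a$. The bound $\|D_w^3p_s\|_1\lesssim\min(1,w^3s^{-3/2})$ gives H2, because $a<3/2$.

For the motion blur, the multiplier never vanishes and $\partial_1^2K$ is a finite measure, so H2 holds. Put $f=\partial_1u=(x-x_\tau)/\tau$. Outside $\{n_1=0\}$, it has the same Fourier support as $x$, so it satisfies H1. Dividing its spectrum by $4\pi^2n_1^2$ gives H3. ∎

**Proof of Lemma 3.2.** For a minimizer, put

$$J(f,m)=\|Af-m\|^2-2\sigma\langle Z,Af\rangle,\qquad V(m)=\tfrac12\inf_f\big(J(f,m)+\Phi(f)\big).$$

The function $V$ is convex, as the partial infimum of a jointly convex function. If the infimum at $m$ is attained at $\hat x$, then

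$$V(m+h)\le V(m)+\langle m-A\hat x,h\rangle+\tfrac12\|h\|^2\qquad\forall h\in L^2.$$

Together with $V(m+h)+V(m-h)\ge2V(m)$, this shows that $V$ is finite everywhere and has the stated gradient at $m$.

For a prior $\pi$, put $V(m)=-\sigma^2\log\int\exp(-J(f,m)/2\sigma^2)\,d\pi(f)$. It is convex on every line by Prékopa's theorem that marginals of log-concave functions are log-concave [14]. Differentiating under the integral gives the gradient. ∎

**Proof of Lemma 4.1.**

(i) We apply (4.1) at the linearized estimate of the position. Put

$$\zeta=\frac{\langle Z,M\dot u\rangle}{\langle\dot u,M\dot u\rangle},\qquad t_1=\sigma\zeta,\qquad Z^\circ=Z-\zeta\dot u.$$

Since $\frac12I\le M\le I$, the Gaussian variable $\zeta$ has bounded variance. For each $f$, $\langle Z^\circ,f\rangle$ is centered Gaussian with standard deviation at most $3\|f\|$. Moreover $\langle Z^\circ,M\dot u\rangle=0$.

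We have $y-u_{t_1}=\sigma Z^\circ-\rho$, where $\rho=u_{t_1}-u-t_1\dot u$. By Lemma 3.1(iii),

$$\|\rho\|^2\lesssim(\sigma|\zeta|)^{2\theta}\le\sigma w^\theta|\zeta|^{2\theta}.$$

Then (4.1) and the inequality $-2\langle\rho,g\rangle\le\|\rho\|^2+\|g\|^2$ give

$$\int\Psi(t-t_1)\,d\mu\le\|\rho\|^2+2\sigma\int\big(G(t)-G(t_1)\big)\,d\mu,\tag{7.1}$$

where

$$G(t)=\langle Z^\circ,M(u_t-u)\rangle=\int_0^t\langle Z^\circ,M(\dot u_s-\dot u)\rangle\,ds.$$

Fix $\gamma'\in(\theta,\gamma)$. For all $t\in\mathbb T$ we have $|G(t)|\le\xi w^\theta(1+|t|/w)^{\gamma'}$, with

$$\xi=w^{-\theta}\int_{-1/2}^{1/2}\big|\langle Z^\circ,M(\dot u_s-\dot u)\rangle\big|\,(1+|s|/w)^{-\gamma'}ds.$$

By Minkowski's inequality and Lemma 3.1(iii), each moment of $\xi$ is bounded uniformly, because $\int_0^\infty s^{\theta-1}(1+s)^{-\gamma'}ds<\infty$.

Let $X=\int(|t-t_1|/w)^\gamma d\mu$. Divide (7.1) by $\sigma w^\theta$. The hypothesis on $\Psi$, the bound $|t_1|\le w|\zeta|$, and Jensen's inequality give

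$$X\lesssim1+|\zeta|^{2\theta}+\xi(1+|\zeta|)^{\gamma'}+\xi X^{\gamma'/\gamma}.$$

Young's inequality absorbs the last term, so $\mathbb E X\lesssim1$. Finally, $\int|t|^\gamma d\mu\lesssim w^\gamma(X+|\zeta|^\gamma)$.

(ii) Put $\ell=\log(1/\sigma)$ and let $\varrho\in[\sigma^2,1]$. The increments of the process $\langle Z,M(u_t-u)\rangle$ have standard deviation at most $\|u_t-u_s\|$. By Lemma 3.1(iii) and Dudley's bound, its expected supremum and its largest standard deviation on $\{|t|\le\varrho\}$ are both $\lesssim\varrho^\theta\sqrt\ell$. By Gaussian concentration, its absolute value there exceeds $C\varrho^\theta\ell$ with probability at most $\sigma^3$. A union bound over the $O(\ell)$ values $\varrho=2^jw\le1$ finishes the proof. ∎

**Proof of Lemma 4.2.** If $1\le|n|\le1/(2w)$, choose $j\ge0$ with $2^jw|n|\in(1/4,1/2]$. The $j$th term of (4.2) shows that $B(n)\gtrsim(w|n|)^\vartheta$.

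For $w\le|t|\le1/(2K_0)$, restrict the sum defining $\Psi$ to $1/(2K_0|t|)\le|n|\le1/(2|t|)$ and apply Lemma 3.1(ii). This gives $\Psi(t)\gtrsim(w/|t|)^\vartheta|t|^{2\theta}$.

For $|t|\ge1/(2K_0)$, compactness provides a fixed $N$ with $\sum_{|n|\le N}\lambda_t(n)S(n)\gtrsim1$. Hence $\Psi(t)\gtrsim w^\vartheta$ as soon as $2wN\le1$. ∎

**Proof of Proposition 5.2.** By translation invariance, take $t=0$. Let $j$ be the number of jumps of $x$. Let $\mathcal P$ be the set of step functions bounded by $H$ with at most $j$ jumps; it is compact in $L^2$. We claim that

$$\|f-x\|_1\lesssim\|A(f-x)\|\qquad\forall f\in\mathcal P.\tag{7.2}$$

Otherwise there are $f_k\in\mathcal P$ with $\|A(f_k-x)\|/\|f_k-x\|_1\to0$. By compactness and injectivity, $f_k\to x$. So for large $k$, $f_k$ has exactly $j$ jumps, converging to those of $x$. The function $f_k-x$ is constant on each short interval between corresponding jumps, and on each remaining interval. Hence a subsequence of $(f_k-x)/\|f_k-x\|_1$ converges weakly to a step function plus point masses, of total variation norm $1$. This limit is annihilated by $A$, whose multiplier never vanishes. The contradiction proves (7.2).

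Taking $w=1/(2|n|)$ in H2 shows that the multiplier of $A$ is $O(|n|^{-a})$. Since $a>1/2$, $A^*Z$ is a continuous Gaussian process, and $\xi=\|A^*Z\|_\infty$ has finite moments. Global minimizers exist by compactness. If $\hat x$ has $\hat\jmath$ jumps, comparison with $x$ gives

$$\|A(\hat x-x)\|^2+\sqrt\sigma\,(\hat\jmath-j)\le2\sigma\xi\|\hat x-x\|_1\le4H\sigma\xi.\tag{7.3}$$

The event $4H\sqrt\sigma\,\xi<1$ has probability $1-O(\sigma)$. On it, $\hat\jmath\le j$, and (7.2) gives $\|\hat x-x\|_1^2\lesssim\sqrt\sigma$. For small $\sigma$ this forces $\hat\jmath=j$. Then (7.2) and (7.3) yield $\|\hat x-x\|_1\lesssim\sigma\xi$. Since $|\hat x-x|\le2H$ in all cases, $R_r\lesssim\sigma$. ∎

**Proof of Proposition 5.3.** For the functions $\phi$ defining $\mathcal S$, the set $\{|\phi|\le\epsilon\}$ has volume $O(\epsilon)$. A $\sigma^2$-net of these functions in the uniform norm therefore gives an $O(\sigma)$-net $\mathcal N\subset\mathcal S$ in $L^2$. By the entropy bound for Hölder balls [8], we can arrange that $\log\#\mathcal N\lesssim\sigma^{-2d/\alpha}$. Let $\Phi$ be the indicator of $\mathcal N$.

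Let $f\in\mathcal N$ be nearest to $x_t$. Then $\|A(\hat x-f)\|^2\le2\langle y-Af,A(\hat x-f)\rangle$. Dividing by $\|A(\hat x-f)\|$ leaves a maximum of at most $\#\mathcal N$ standard Gaussian variables, so

$$\mathbb E\,\|A(\hat x-x_t)\|\lesssim\sigma\big(1+\sqrt{\log\#\mathcal N}\big)\lesssim\sigma^{1-d/\alpha}.$$

The class $\mathcal S$ is translation invariant, and its elements are binary. By Jensen's inequality, it remains to prove that

$$\|f-x\|_1\lesssim\|A(f-x)\|^{\alpha/(\alpha+a)}\qquad\forall f\in\mathcal S.\tag{7.4}$$

If (7.4) fails along a sequence $f_k$, then $Af_k\to Ax$. Along a subsequence, the defining functions converge in $C^1$ to a nondegenerate defining function of $x$. By the implicit function theorem, finitely many boxes cover the edge of $x$ with the following properties for large $k$. In each box, the edges of $x$ and $f_k$ are graphs, along one axis and with the same orientation, of functions $g$ and $g_k$. These functions are bounded in $C^\alpha$, and $g_k\to g$ uniformly. The set $\{f_k\ne x\}$ lies in the union of fixed smaller boxes.

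In one box, put $\psi=\pm\chi\eta^2(g_k-g)$. Here $\chi$ is a smooth cutoff along the axis, equal to $1$ near the graphs, and $\eta$ is a smooth cutoff in the other variables, equal to $1$ on the smaller box. With the right sign,

$$\|\eta(g_k-g)\|^2=\langle f_k-x,\psi\rangle\le\|A(f_k-x)\|\,\|\psi\|_{H^a}.$$

Interpolation between $L^2$ and $H^\alpha$ gives $\|\psi\|_{H^a}\lesssim\|\eta(g_k-g)\|^{1-a/\alpha}$. Hence $\|\eta(g_k-g)\|\lesssim\|A(f_k-x)\|^{\alpha/(\alpha+a)}$. Summing over the boxes proves (7.4) along the subsequence, which is a contradiction. ∎
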